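# When State Evolution Describes a Non-Convex M-Estimator, and What VAMP Computes When It Does Not

Claude

*Autonomous unpublished manuscript*

Vector Approximate Message Passing (VAMP) and its State Evolution (SE) were recently extended to discontinuous proximal operators, with the aim of obtaining precise asymptotics for non-convex M-estimators under rotationally invariant designs. We determine exactly when a fixed point of the SE describes a stationary point of the estimation problem. If a stability index is at most one, there is asymptotically exactly one approximate stationary point with the predicted statistics. Otherwise there is none, except with exponentially small probability. A jump in either proximal operator forces the second case, and the jump correction to the Onsager term bounds the exponential rate. We then identify what VAMP computes in that case. Its iterates stay a fixed distance apart, while their running average approaches stationarity for a different, explicitly smoothed M-estimation problem. This average has precise asymptotics and strictly smaller risk than the iterates. The results allow vector-valued rows, and the loss and the regularizer may both be non-convex.

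## 1 Introduction

After a singular value decomposition of the design, many penalized regression problems take the form
$$\min_{x,z}\ \sum_{i=1}^nF_1(x_i,w_i)+\sum_{i=1}^nF_2(z_i,s_i)\qquad\text{subject to } z=U^\top x. \tag{1}$$
Here $U$ is a Haar orthogonal matrix, the rows $x_i,z_i$ lie in $\mathbb R^d$, and $w_i,s_i$ are side information. VAMP [2] alternates between the proximal operators of $F_1$ and $F_2$. Its fixed points are stationary points of (1), and the SE gives the limiting law of any fixed number of its iterates.

For the $\ell_0$ penalty or the Cauchy loss, the proximal operator can jump. Liu, Adhikari and Pandit [1] showed that the SE remains valid once the jumps are included in the Onsager term. In their applications, the limit of the SE is read as a description of a stationary point of (1). This reading is what turns a theorem about an algorithm into one about an estimator. It requires a stationary point with the predicted statistics to exist, and a result about finitely many iterates does not supply one.

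**Main contributions.** We decide when such a point exists, and find the estimator that VAMP computes when it does not.

- First, we prove a dichotomy (Theorem 1). Each SE fixed point has a stability index $\kappa\in[0,\infty]$. If $\kappa\le1$, an approximate stationary point with the predicted statistics exists and is asymptotically unique. If $\kappa>1$, none exists. This is a property of problem (1), so neither damping nor any other algorithm can produce such a point.
- Second, a nonzero jump correction implies $\kappa=\infty$ (Proposition 1). The SE theorem of [1] is unaffected. However, whenever its correction is active at a non-degenerate fixed point, that fixed point describes no stationary point.
- Finally, we describe VAMP when $\kappa>1$ (Theorem 2). Its effective noise splits into a part that is frozen and a part that is renewed at each iteration. Averaging over iterations convolves the proximal operators with the renewed part. The average asymptotically solves the stationarity equations of the resulting smoothed problem, and its risk is strictly lower.

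The proof of Theorem 1 is a first-moment count that requires no smoothness. Its exponent is a determinant in a free product of algebras. The main step is an inequality for this determinant (Lemma 3), which uses the monotonicity of proximal maps.

**Related work.** For convex problems, the SE describes the minimizer under rotationally invariant designs [4]. For Gaussian designs and Lipschitz proximal operators, [5] proves the corresponding non-convex statement under a stability condition. Algorithms beyond that condition are studied in [6]. The SE for discontinuous denoisers is due to [3] for AMP and to [1] for VAMP. In [12] the denoiser is smoothed by hand, whereas the smoothing in Theorem 2 is generated by the iteration and does not vanish.

The condition $\kappa\le1$ is that of de Almeida and Thouless [7]. Its connection with the convergence of message passing is known. We take the correlation map from Bolthausen's analysis of the Sherrington–Kirkpatrick model [8]; see [9] for VAMP. Bouten [10] observed within the replica method that a discontinuous scalar minimizer violates the condition. The splitting into frozen and renewed noise is familiar from the physics of chaotic networks [11]. These results concern an iteration, an optimal value or an ansatz. They leave open whether one of the many stationary points of (1) has the predicted statistics.

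Our counting argument follows the Kac–Rice approach to TAP equations [13, 14], where the choice of branch for the determinant goes back to Plefka [22]. The planted model in the uniqueness proof follows an idea of Huang [15]. The positivity step in Lemma 3 is in the spirit of Lehner [16].

**Organization of the paper.** Section 2 fixes notation. Section 3 defines VAMP, stability and the smoothed problem. Section 4 treats the two examples of [1]. Section 5 states the main results and Section 6 proves them. The appendices prove the supporting statements.

## 2 Preliminaries

### 2.1 Notation

Elements of $E=\mathbb R^d$ are row vectors. We write $a\otimes b=a^\top b$ and $\|a\|_\gamma^2=a\gamma a^\top$. For $x\in E^n$, let $\|x\|_n^2=\frac1n\sum_i\|x_i\|^2$. The empirical law of the joined rows of several arrays is $\operatorname{emp}(x,r,\dots)$, and $d_2$ is the Wasserstein-2 distance. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability at most $e^{-cn}$ for some $c>0$ and all large $n$.

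We use the following fact without comment. If laws converge in $d_2$, so do their images under a map that has at most linear growth and is continuous almost everywhere for the limit law.

### 2.2 Proximal operators

Let $F_1(\cdot,w)$ be proper, lower semicontinuous and bounded below. For $\gamma\succ0$, set
$$\varphi(r,\gamma,w)=\max_{x\in E}\Big\{\langle r,x\rangle-F_1(x,w)-\tfrac12\|x\|_\gamma^2\Big\},$$
and let $g(r,\gamma,w)$ be a measurable maximizer. Thus $g(r)=\operatorname{prox}_{F_1}(r\gamma^{-1},\gamma)$, so our $r$ is the product $r\gamma$ of [1]. Define $\psi(q,\delta,s)$ and $h(q,\delta,s)$ from $F_2$ in the same way.

The function $\varphi$ is convex in $r$, and $g\in\partial\varphi$. Moreover, $r-g(r)\gamma$ is a Fréchet subgradient of $F_1$ at $g(r)$. The distributional derivative $\mathrm Dg$ is a measure with positive semidefinite values. Its absolutely continuous part is the almost-everywhere Jacobian $g'$. Its singular part contains the jumps, and we also allow a Cantor part.

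## 3 VAMP and the Fixed Points of Its State Evolution

### 3.1 The iteration

The side information $w_i,s_i$ includes the rows of the signal $x_0$ and of $z_0=U^\top x_0$. Its limits are denoted $W,S$, with components $X_0,Z_0$. VAMP starts from $r_1$, equal to $x_0\rho_1$ plus independent $\mathcal N(0,\tau_1)$ rows, and iterates
$$x_t=g(r_t,\gamma_t,w),\quad q_t=U^\top(x_t\eta_t-r_t),\quad z_t=h(q_t,\delta_t,s),\quad r_{t+1}=U(z_t\nu_t-q_t). \tag{2}$$

### 3.2 State Evolution

Let $N_t\sim\mathcal N(0,\tau_t)$ be independent of $W$, and let $M_t\sim\mathcal N(0,\mu_t)$ be independent of $S$. The SE is
$$\begin{aligned}
R_t&=X_0\rho_t+N_t, & Q_t&=Z_0\pi_t+M_t,\\
X_t&=g(R_t,\gamma_t,W), & Z_t&=h(Q_t,\delta_t,S),\\
\eta_t^{-1}&=\tau_t^{-1}\,\mathbb E N_t\otimes X_t, & \nu_t^{-1}&=\mu_t^{-1}\,\mathbb E M_t\otimes Z_t,\\
\delta_t&=\eta_t-\gamma_t, & \gamma_{t+1}&=\nu_t-\delta_t,\\
f_t&=X_t\eta_t-R_t-X_0\pi_t,\qquad & k_t&=Z_t\nu_t-Q_t-Z_0\rho_{t+1},\\
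\mu_t&=\mathbb E f_t\otimes f_t, & \tau_{t+1}&=\mathbb E k_t\otimes k_t .
\end{aligned}$$
The matrices $\pi_t,\rho_{t+1}$ are chosen to make $f_t$ orthogonal to $X_0$ and $k_t$ orthogonal to $Z_0$. By construction,
$$\mathbb E N_t\otimes f_t=0,\qquad \mathbb E M_t\otimes k_t=0. \tag{3}$$
We consider trajectories and fixed points at which $\gamma,\delta,\tau,\mu$ are positive definite. This excludes exact noiseless recovery.

**Lemma 1 (Joint law of the iterates).** *Under the assumptions of Section 5.1, run (2) with the SE parameters. For every fixed horizon and $\varepsilon>0$, the joint empirical laws of $(w,(r_t,x_t)_t)$ and $(s,(q_t,z_t)_t)$ are w.o.p. within $\varepsilon$ in $d_2$ of the laws of the SE variables. Here $(N_t)$ and $(M_t)$ are Gaussian processes, independent of $W$ and $S$ respectively, with*
$$\mathbb E M_j\otimes M_t=\mathbb E f_j\otimes f_t,\qquad \mathbb E N_{j+1}\otimes N_{t+1}=\mathbb E k_j\otimes k_t,\qquad \mathbb E N_1\otimes N_{t+1}=0. \tag{4}$$

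This lemma is standard; Appendix A proves it together with a planted variant. Theorem 1 of [1] gives the same limit, under its assumptions, when the parameters are estimated from the data. Our Theorem 2 uses only this limit, so it covers that algorithm as well.

### 3.3 Realizations of a fixed point

Fix an SE fixed point and drop the index $t$. Then $\eta=\nu=\gamma+\delta$. Replacing $x$ by $x\eta^{1/2}$ and $r$ by $r\eta^{-1/2}$, we normalize $\eta=I$.

Let $\alpha=g'(R,\gamma,W)$ and $\beta=h'(Q,\delta,S)$. Gaussian integration by parts gives
$$\mathbb E\alpha+C=I,\qquad \mathbb E\beta+C'=I, \tag{5}$$
where $C,C'\succeq0$ are the Gaussian averages of the singular parts of $\mathrm Dg$ and $\mathrm Dh$. In the setting of [1], $C$ is the normalized jump correction. It is nonzero if, with positive probability in $W$, the jump set of $g$ has positive surface measure.

A stationary point of (1) consists of $x$ and a subgradient $u$ of the first sum at $x$, such that $-U^\top u$ is a subgradient of the second sum at $z=U^\top x$. Its VAMP variables are $r=x\gamma+u$ and $q=z\delta-U^\top u=U^\top(x-r)$. The array $r\gamma^{-1}$ is the usual debiased estimate.

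**Definition 1 (Realization).** A pair $(x,r)\in E^n\times E^n$ is an *$\varepsilon$-realization* of the fixed point if, with $z=U^\top x$ and $q=U^\top(x-r)$,
$$d_2\big(\operatorname{emp}(w,x,r),\operatorname{Law}(W,X,R)\big)\le\varepsilon,\qquad d_2\big(\operatorname{emp}(s,z,q),\operatorname{Law}(S,Z,Q)\big)\le\varepsilon. \tag{6}$$
The set of such pairs is $\mathcal S_n(\varepsilon)$.

A stationary point described by the fixed point is a realization. Conversely, (6) forces $\|x-g(r)\|_n+\|z-h(q)\|_n\to0$ as $\varepsilon\to0$. Hence a realization is an approximate fixed point of VAMP, and it satisfies the stationarity conditions up to a vanishing error. This is what we mean by an approximate stationary point.

### 3.4 Stability and the smoothed problem

Let $N,N'$ be jointly Gaussian, each with covariance $\tau$, and with cross-covariance $\Gamma$. Set
$$\mathcal F(\Gamma)=\mathbb E f(N,W)\otimes f(N',W).$$
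Define $\mathcal K$ from $k$ in the same way, and let $\mathcal T=\mathcal K\circ\mathcal F$. Then $\mathcal T(\tau)=\tau$, and $\mathcal T$ is increasing on $\{0\preceq\Sigma\preceq\tau\}$ by Lemma 2 below. Put
$$\bar\tau=\lim_{m\to\infty}\mathcal T^m(0),\qquad \bar\mu=\mathcal F(\bar\tau).$$
The fixed point is *stable* if $\bar\tau=\tau$, and *unstable* otherwise. This notion differs from being attracting for the SE recursion.

**Proposition 1 (Stability index).** *If $C=C'=0$ and $\alpha,\beta$ are square integrable, let $\kappa$ be the spectral radius of $\mathcal B\circ\mathcal A$, where*
$$\mathcal A(Y)=\mathbb E(\alpha-I)Y(\alpha-I),\qquad \mathcal B(Y)=\mathbb E(\beta-I)Y(\beta-I).$$
*Otherwise let $\kappa=\infty$. Under the assumptions of Section 5.1, the fixed point is stable if and only if $\kappa\le1$.*

The proof is in Appendix B.

For an unstable fixed point, take $\xi\sim\mathcal N(0,\tau-\bar\tau)$ and define
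$$\bar\varphi(r,w)=\mathbb E\varphi(r+\xi,\gamma,w),\qquad \bar F_1(x,w)=\bar\varphi^*(x,w)-\tfrac12\|x\|_\gamma^2, \tag{7}$$
where $^*$ is the convex conjugate in the first argument. The denoiser of $\bar F_1$ at precision $\gamma$ is $\bar g(r,w)=\mathbb Eg(r+\xi,\gamma,w)$. Define $\bar F_2$ and $\bar h$ in the same way, with covariance $\mu-\bar\mu$.

The *smoothed problem* is (1) with $\bar F_1,\bar F_2$ in place of $F_1,F_2$. If $h$ is affine, then $\bar h=h$, and only $F_1$ changes. With $\bar N\sim\mathcal N(0,\bar\tau)$ and $\bar M\sim\mathcal N(0,\bar\mu)$ independent of the side information, set
$$\bar R=X_0\rho+\bar N,\quad \bar X=\bar g(\bar R,W),\qquad \bar Q=Z_0\pi+\bar M,\quad \bar Z=\bar h(\bar Q,S). \tag{8}$$

## 4 Applications to Non-Convex M-Estimators

In this section we use the original coordinates. The design $\Psi\in\mathbb R^{m\times p}$ is rotationally invariant. Its singular values $\sigma_i$, padded with zeros to length $n$, are bounded and have a limit law that is not a point mass. We condition on the side information, whose empirical laws are assumed to converge as in Assumption 2.

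### 4.1 Group sparse regression

Let $y=\Psi\theta_0$ plus Gaussian noise, and consider
$$\tfrac12\|y-\Psi\theta\|^2+\lambda\,\#\{i:\theta_i\ne0\},\qquad\lambda>0.$$
Here $n=p$ and $x=\theta$. Writing $\tilde y$ for $y$ in the left singular basis,
$$g(r)=r\gamma^{-1}\mathbf 1\{\|r\|_{\gamma^{-1}}^2>2\lambda\},\qquad h(q)=(q+\sigma\tilde y)(\sigma^2I+\delta)^{-1}.$$
Every nonzero linear functional of $g(r)-r\gamma^{-1}$ is nonzero and vanishes at infinity. This gives Assumption 3(a). Assumption 3(b) holds because $\sigma$ is not constant. Since $g$ jumps across an ellipsoid, every fixed point is unstable. Theorem 1(d) gives the following.

**Corollary 1.** *For every $\lambda>0$ and every SE fixed point there is $\varepsilon>0$ such that, w.o.p., all $\theta\in E^p$ satisfy*
$$d_2\Big(\operatorname{emp}\big(\theta_0,\ \theta,\ \theta\gamma+\Psi^\top(y-\Psi\theta)\big),\ \operatorname{Law}(X_0,X,R)\Big)>\varepsilon .$$

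This applies in particular to the global minimizer and to every local minimizer.

Consider the isotropic example of [1], where $\Psi\Psi^\top=I$ and $a=p/m>1$. Let $A_0,C_0$ be the scalar Jacobian and jump terms in the notation of that paper, and put $\chi=C_0/(1-A_0-C_0)$. The exponent in Theorem 1(c) is
$$d\Big[\big(1-\tfrac1a\big)\log(1+\chi)+\tfrac1a\log\big(1-(a-1)\chi\big)\Big]<0 .$$
For the Bernoulli–Gaussian signal of [1], the explicit SE map on its two scalar parameters tends to a constant map, locally in $C^1$, as $\lambda\to\infty$. The SE therefore converges for large $\lambda$, so the hypothesis of Theorem 2 holds there. Plots of one-time quantities, such as the risk, settle down even though the iterates do not.

For $d=1$, the smoothed denoiser is explicit. In the variable $u=r/\gamma$, with $u_0=\sqrt{2\lambda/\gamma}$, $v=\sqrt{\tau-\bar\tau}/\gamma$ and $\Phi$ the normal distribution function,
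$$\bar g=u\Big[\Phi\big(\tfrac{u-u_0}v\big)+\Phi\big(\tfrac{-u-u_0}v\big)\Big]+v\Big[\Phi'\big(\tfrac{u-u_0}v\big)-\Phi'\big(\tfrac{u+u_0}v\big)\Big].$$
Averaged VAMP thus finds an approximate stationary point of least squares with the penalty whose proximal map is $\bar g$.

### 4.2 Cauchy regression

Consider $\sum_i\frac12\log(1+\|y_i-(\Psi\theta)_i\|^2)$ plus a positive definite ridge penalty. Here $n=m$, $x=\Psi\theta$, and $h$ is linear. We record $y_i$ in $w_i$ as $y_i/(1+\|y_i\|)$, so no moments of the noise are needed. The function $g(r)-r\gamma^{-1}$ is bounded and vanishes at infinity, and the assumptions follow as above.

At a stationary point, $r=x\gamma+\nabla F_1(x,w)$ is determined by $x$. Theorem 1(d) therefore becomes a statement about the estimator alone.

**Corollary 2.** *Suppose an SE fixed point has $\gamma=\gamma_0I$ with $\gamma_0<1/8$, the regime in which $g$ jumps [1]. Then there is $\varepsilon>0$ such that, w.o.p., no stationary point $\theta$ has $\operatorname{emp}(w,\Psi\theta)$ within $\varepsilon$ of $\operatorname{Law}(W,X)$.*

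## 5 Large-System Limit

### 5.1 Assumptions

**Assumption 1 (Regularity).** The side information takes values in Borel subsets of Euclidean spaces. The functions $\varphi,\psi$ are jointly continuous. Locally uniformly in $\gamma,\delta$, we have $\|g\|\le K(1+\|r\|+\|w\|)$ and $\|h\|\le K(1+\|q\|+\|s\|)$.

By convexity, $g$ is then jointly continuous wherever $\varphi$ is differentiable in $r$. The same holds for $h$.

**Assumption 2 (Data).** The arrays $w,s$ are deterministic, and their empirical laws converge in $d_2$ to those of $W,S$. Moreover $x_0^\top x_0=z_0^\top z_0$ and $\mathbb EX_0\otimes X_0\succ0$. The matrix $U$ is Haar distributed subject to $U^\top x_0=z_0$.

**Assumption 3 (Non-degeneracy).** For all $\gamma,\delta\succ0$:

(a) For all nonzero $u,v\in E$, with positive probability in $W$, the distribution $\partial_u^2\langle g(\cdot,\gamma,W),v\rangle$ is nonzero.

(b) For all $(u,v)\neq0$, with positive probability in $S$, the function $\langle h(q,\delta,S),v\rangle-\langle q,u\rangle$ is not almost everywhere constant in $q$.

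For $d=1$, this says that $g$ is not affine and that $h$ is not affine with a deterministic slope. Some such condition is needed, since (1) decouples over rows when $\Psi^\top\Psi=I$ in Section 4.1. Theorem 1 uses Assumptions 1 and 3 only at the values $\gamma,\delta$ of the fixed point.

### 5.2 Main results

**Theorem 1 (One realization or none).** *Under Assumptions 1–3, consider any SE fixed point.*

*(a) Suppose $\kappa\le1$. For every $\varepsilon>0$, $\mathcal S_n(\varepsilon)$ is nonempty w.o.p. For every $\iota>0$ there is $\varepsilon>0$ such that, w.o.p., $\mathcal S_n(\varepsilon)$ has diameter at most $\iota$ in $\|\cdot\|_n$.*

*(b) Suppose $\kappa>1$, as is the case when $C\ne0$ or $C'\neq0$. Then there is $\varepsilon>0$ such that $\mathcal S_n(\varepsilon)$ is empty w.o.p.*

*(c) In all cases,*
$$\lim_{\varepsilon\downarrow0}\limsup_{n\to\infty}\frac1n\log\mathbb P\big(\mathcal S_n(\varepsilon)\neq\emptyset\big)\le\mathbb E\log\det\big(I+C(\beta-I)\big).$$

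*(d) If $h$ is affine in $q$, then (b) and (c) remain true when the second condition in (6) is replaced by $\|z-h(q)\|_n\le\varepsilon$.*

Write $\operatorname{plim}$ for the limit in probability as $n\to\infty$. Let $\bar x_T=\frac1T\sum_{t=1}^Tx_t$, and define $\bar r_T$ likewise.

**Theorem 2 (What VAMP computes).** *Under Assumptions 1–3, suppose the SE converges to a fixed point. Couple $N=\bar N+\xi$ and put $D=\mathbb E\|X-\bar X\|^2$, with $\bar X=X$ in the stable case.*

*(a) We have $D>0$ if and only if $\kappa>1$. Moreover,*
$$\lim_{j\to\infty}\sup_{t>j}\big|\operatorname{plim}\|x_t-x_j\|_n^2-2D\big|=0,\qquad \lim_{t\to\infty}\operatorname{plim}\|U^\top x_t-z_t\|_n^2=2\operatorname{tr}(\tau-\bar\tau).$$

*(b) Suppose $\kappa>1$. For every $\varepsilon>0$ and all large $T$, with probability tending to one, $(\bar x_T,\bar r_T)$ is an $\varepsilon$-realization of the laws (8). In particular, it is an approximate stationary point of the smoothed problem. Its risk satisfies*
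$$\lim_{T\to\infty}\operatorname{plim}\|\bar x_T-x_0\|_n^2=\mathbb E\|\bar X-X_0\|^2=\mathbb E\|X-X_0\|^2-D .$$

*(c) If in addition $\bar\tau,\bar\mu\succ0$, then (8) is a stable SE fixed point of the smoothed problem. The average approaches its asymptotically unique realization, for every initialization whose SE has the same limit.*

The risk identity is a Pythagorean identity, so it also holds in the original coordinates.

## 6 Proof of Theorems 1 and 2

### 6.1 Two lemmas

For $0\preceq\Sigma\preceq\Sigma'\preceq\tau$, let $[\Sigma,\Sigma']$ be the set of matrices $\Gamma$, not necessarily symmetric, such that
$$\begin{pmatrix}\Sigma'-\Sigma&\Gamma-\Sigma\\ \Gamma^\top-\Sigma&\Sigma'-\Sigma\end{pmatrix}\succeq0 .$$
Thus $[0,\tau]$ is the set of all cross-covariances. Put $\Sigma_\lambda=\bar\tau+\lambda(\tau-\bar\tau)$ for $\lambda\in[0,1]$.

**Lemma 2 (Correlation maps).**

*(a) $\mathcal F$ is continuous, is increasing on $\{0\preceq\Sigma\preceq\tau\}$, and maps $[\Sigma,\Sigma']$ into $[\mathcal F(\Sigma),\mathcal F(\Sigma')]$. The same holds for $\mathcal K$.*

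*(b) $\mathcal F((1-\lambda)\Sigma+\lambda\tau)\preceq(1-\lambda)\mathcal F(\Sigma)+\lambda\mu$, and likewise for $\mathcal K$.*

*(c) If $\Sigma\ne\tau$, then $\mathcal F(\Sigma)\prec\mu$. If $\Sigma\prec\mu$, then $\mathcal K(\Sigma)\prec\tau$. If $\Sigma\ne\mu$, then $\mathcal K(\Sigma)\ne\tau$.*

*(d) In the unstable case, $\bar\tau\prec\tau$ and $\bar\mu\prec\mu$. Also $\mathcal T(\Sigma_\lambda)\preceq\Sigma_{\lambda-c\lambda(1-\lambda)}$ for some $c\in(0,1]$ and all $\lambda\in[0,1]$.*

The proof is in Appendix B.

Let $\mathfrak A,\mathfrak B$ be the algebras of bounded random variables on the input and output sides, placed inside their free product. For a matrix $L$ over this free product, write $\operatorname{Tr}L=\operatorname{tr}\mathbb EL$. The Fuglede–Kadison determinant is defined by
$$\log\operatorname{Det}L=\lim_{\zeta\downarrow0}\tfrac12\operatorname{Tr}\log(L^*L+\zeta),$$
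and it is multiplicative. Set
$$P=\alpha(I+\alpha)^{-1},\qquad P'=\beta(I+\beta)^{-1},\qquad \Lambda=\mathbb E\log\det(I+\alpha)+\mathbb E\log\det(I+\beta).$$
We regard $P$ as a matrix over $\mathfrak A$ and $P'$ as a matrix over $\mathfrak B$. By (5), $\Lambda$ is finite.

For $Y\succeq0$, let $\alpha_Y=\alpha(I+Y\alpha)^{-1}$. When $Y\succ0$, this is the parallel sum of $\alpha$ and $Y^{-1}$. Hence $\alpha_Y$ is increasing and concave in $\alpha$, and $\alpha_Y\preceq\alpha$. Call a pair $Y,Y'\succeq0$ *admissible* if
$$\mathbb E\alpha_Y\preceq(I+Y+Y')^{-1}\quad\text{and}\quad\mathbb E\beta_{Y'}\preceq(I+Y+Y')^{-1}.$$

**Lemma 3 (Determinant inequality).** *For every admissible pair,*
$$\log\operatorname{Det}(P+P'-3PP')+\Lambda\le\mathcal E(Y,Y'),$$
*where*
$$\mathcal E(Y,Y')=\mathbb E\log\det(I+\alpha Y)+\mathbb E\log\det(I+\beta Y')-\log\det(I+Y+Y').$$

The proof is in Appendix C. By (5), the pair $(0,0)$ is admissible, and $\mathcal E(0,0)=0$.

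### 6.2 The first moment

We parametrize the graph of $\partial\varphi$ by $v=x+r$. Then $x=J(v,w)$ and $r=v-J(v,w)$, where $r$ minimizes $\varphi(r,\gamma,w)+\frac12\|r-v\|^2$. The map $J$ is jointly continuous and 1-Lipschitz in $v$, even when $g$ jumps. Its Jacobian is symmetric and lies between $0$ and $I$. Similarly, write $z=J'(v',s)$ and $q=v'-z$.

Put $V=X+R$ and $V'=Z+Q$. The Lipschitz map $v\mapsto v-J(v)$ sends $V$ to $R$, and almost every $r$ has exactly one preimage. By the area formula, $V$ has the conditional density $p_R(v-J(v))\det(I-\mathrm DJ(v))$ given $W$, where $p_R$ is that of $R$. Thus $J$ is almost surely differentiable at $V$, and the chain rule gives $\mathrm DJ(V)=P$. The conditional differential entropy of $V$ is therefore
$$\mathsf H(V\mid W)=\tfrac12\log\det(2\pi e\tau)+\mathbb E\log\det(I+\alpha). \tag{9}$$
The same formula holds for $V'$, with $\mu$ and $\beta$.

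For $v,v'\in E^n$, form the $n\times2d$ arrays $A(v)=(x,r)$ and $B(v')=(z,z-q)$. Let $K_b$ be the density of $\mathcal N(0,b^2I)$ on $\mathbb R^{n\times2d}$. Define the random measure
$$\mathfrak m(dv\,dv')=K_b\big(U^\top A(v)-B(v')\big)\,dv\,dv' .$$
Let $\mathcal D_\vartheta$ be the set of $(v,v')$ for which $\operatorname{emp}(w,v)$ and $\operatorname{emp}(s,v')$ are within $\vartheta$ of the laws of $(W,V)$ and $(S,V')$.

**Lemma 4 (Expected mass).** *For every $\iota>0$ there is $\vartheta>0$ such that, for each $b>0$ and all large $n$,*
$$\mathbb E\,\mathfrak m(\mathcal D_\vartheta)\le e^{n(\Lambda+\iota)}.$$

*Proof.* We first bound the volume of $\mathcal D_\vartheta$. By the Donsker–Varadhan formula and Jensen's inequality, there is a bounded continuous $\chi$ such that the conditional density $p(v\mid w)\propto e^{\chi(w,v)-\|v\|^2/2}$ satisfies
$$-\mathbb E\log p(V\mid W)\le\mathsf H(V\mid W)+\iota/8 .$$
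For small $\vartheta$, the probability density $\prod_ip(v_i\mid w_i)$ is at least $e^{-n(\mathsf H(V\mid W)+\iota/4)}$ on $\mathcal D_\vartheta$. Arguing likewise for $v'$ and using (9), we get
$$\operatorname{vol}\mathcal D_\vartheta\le\exp\Big\{n\Big[\tfrac12\log\det(2\pi e\tau)+\tfrac12\log\det(2\pi e\mu)+\Lambda+\tfrac\iota2\Big]\Big\}. \tag{10}$$

Now fix $(v,v')\in\mathcal D_\vartheta$. Let $n\Gamma_n$ be the Gram matrix of $A$ after projecting off the columns of $x_0$. For small $\vartheta$, $\Gamma_n$ is close to the second-moment matrix of $(f+N,N)$. By (3), that matrix has determinant $\det\mu\det\tau$.

The component $O$ of $U^\top A$ orthogonal to $z_0$ is a uniformly random $(n-d)\times2d$ array with Gram matrix $n\Gamma_n$. The component along $z_0$ contributes a factor to $K_b$ that is bounded in $n$. We may therefore work in the orthogonal complement of $z_0$.

By the polar decomposition, an array $G$ with independent $\mathcal N(0,\Gamma_n)$ rows can be written as $G=O\Theta$, with $\Theta$ independent of $O$. For a suitable constant $K$, the event $\|\Theta-I\|\le K/\sqrt n$ has probability at least $1/2$. On this event, $\|G-O\|$ is bounded, and the density of $G$ is at most $e^{o(n)}\det(2\pi e\Gamma_n)^{-n/2}$. Also, with $b_1^2=b^2(1+n^{-1/2})$,
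$$K_b(O-B)\le e^{o(n)}K_{b_1}(G-B).$$
Since $K_{b_1}$ integrates to one, we obtain, uniformly on $\mathcal D_\vartheta$,
$$\mathbb EK_b(U^\top A-B)\le e^{o(n)}\det(2\pi e\Gamma_n)^{-n/2}.$$
Multiplying by (10) proves the lemma. ∎

**Lemma 5 (Mass near a realization).** *Let $\ell>\log\operatorname{Det}(P+P'-3PP')$ be real. There is $K$ such that, for every sufficiently small $b>0$, there are $\varepsilon,c>0$ with the following property. For large $n$, outside an event of probability $e^{-cn^2}$, every $(x,r)\in\mathcal S_n(\varepsilon)$ satisfies*
$$\mathfrak m\big\{(v,v'):\|(v,v')-(x+r,z+q)\|_n\le Kb\big\}\ge e^{-n\ell}.$$

*Proof.* **A uniform determinant bound.** Let $\mathbf P,\mathbf P'$ be block-diagonal operators on $E^n$, with symmetric blocks between $0$ and $I$. Define
$$L_n(\xi,\xi')=\big(U^\top\mathbf P\xi-\mathbf P'\xi',\ \ U^\top(I-\mathbf P)\xi+(I-2\mathbf P')\xi'\big),$$
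and put $\Delta_n=\frac1{2n}\log\det(L_n^\top L_n+\zeta)$.

The matrix $U$ can be coupled to a Haar element of $SO(n)$ so that their difference has bounded rank. Replacing one by the other changes $\Delta_n$ by $O(1/n)$, uniformly in the blocks. On $SO(n)$, $\Delta_n$ is $O(n^{-1/2})$-Lipschitz in the Frobenius norm. It therefore deviates from its mean by a fixed amount with probability at most $e^{-cn^2}$ [19, Theorem 5.17]. It is also Lipschitz in $(\mathbf P,\mathbf P')$ in operator norm, and these pairs have nets of size $e^{O(n)}$. So the concentration holds simultaneously for all choices of blocks.

Suppose the blocks are deterministic and their empirical laws converge to those of $P,P'$. By asymptotic freeness [18], $\mathbb E\Delta_n\to\frac12\operatorname{Tr}\log(L^*L+\zeta)$, where
$$L=\begin{pmatrix}P&-P'\\ I-P&I-2P'\end{pmatrix}.$$
Add the first block row to the second, and then eliminate using the resulting identity block. This gives $\operatorname{Det}L=\operatorname{Det}(P+P'-3PP')$.

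We can thus fix $\zeta,\iota>0$ and weak neighbourhoods of the laws of $P,P'$ such that, outside an event of probability $e^{-cn^2}$,
$$\Delta_n\le\ell-\iota\quad\text{whenever the empirical laws of the blocks lie in these neighbourhoods.} \tag{11}$$

**Linearization.** With $\xi_0$ standard Gaussian in $E$, define
$$P^b(v,w)=\mathbb E\,\mathrm DJ(v+b\xi_0,w)=b^{-1}\,\mathbb E\,\xi_0\otimes\big(J(v+b\xi_0,w)-J(v,w)\big),$$
$$e_b(v,w)=\sup_{\xi\in E}\frac{\|J(v+b\xi,w)-J(v,w)-b\,\xi P^b(v,w)\|}{b(1+\|\xi\|^2)} .$$
Both functions are bounded and continuous. At every point where $J$ is differentiable, $P^b\to\mathrm DJ$ and $e_b\to0$ as $b\downarrow0$. Define $P'^b,e_b'$ from $J'$ in the same way.

Given a realization, set $(v,v')=(x+r,z+q)$, and use the blocks $P^b(v_i,w_i)$ and $P'^b(v_i',s_i)$. Choose $b$ small, and then $\varepsilon$ small. Then (11) applies, and the quantities
$$\frac1n\sum_i\big(e_b(v_i,w_i)^2+e_b'(v_i',s_i)^2\big),\qquad b^{-1}\|U^\top A(v)-B(v')\|_n \tag{12}$$
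are as small as we wish. For the second one, note that $X=J(X+R,W)$. Hence $\|x-J(v,w)\|_n\to0$ as $\varepsilon\to0$, and likewise for $z$.

Draw $\boldsymbol\xi=(\xi,\xi')$ from $\mathcal N(0,(L_n^\top L_n+\zeta)^{-1})$, and put $\mathcal Q=\|L_n\boldsymbol\xi\|^2+\zeta\|\boldsymbol\xi\|^2$. Then $\mathbb E\mathcal Q=2nd$, and each row of $\boldsymbol\xi$ has covariance at most $\zeta^{-1}I$. By Markov's inequality and the smallness of (12), with probability at least $1/2$ we have both $\mathcal Q\le8nd$ and
$$b^{-2}\|U^\top A(v+b\xi)-B(v'+b\xi')\|^2\le\mathcal Q+\iota n .$$
The points $(v,v')+b\boldsymbol\xi$ with these properties lie in the stated ball, with $K=\sqrt{8d/\zeta}$. Their $\mathfrak m$-measure is at least
$$e^{-\iota n/2}\cdot\tfrac12\det(L_n^\top L_n+\zeta)^{-1/2}\ge e^{-n\ell}.\qquad∎$$

Choose $b$ and $\varepsilon$ small enough that the ball in Lemma 5 lies in $\mathcal D_\vartheta$. Markov's inequality and Lemmas 3–5 then give, for every admissible pair,
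$$\lim_{\varepsilon\downarrow0}\limsup_{n\to\infty}\frac1n\log\mathbb P\big(\mathcal S_n(\varepsilon)\neq\emptyset\big)\le\mathcal E(Y,Y'). \tag{13}$$

### 6.3 Proof of Theorem 1

**Proof of (c).** For $t\in(0,1)$, take $Y=0$ and $Y'=(I-tC)^{-1}-I$. By (5), $\mathbb E\alpha\preceq(I+Y')^{-1}$. By concavity and monotonicity, $\mathbb E\beta_{Y'}\preceq(I+Y')^{-1}$. So the pair is admissible, and
$$\mathcal E(0,Y')=\mathbb E\log\det\big(I+tC(\beta-I)\big).$$
Let $t\uparrow1$ in (13). The reverse Fatou lemma applies, since the integrand is at most $\log\det(I+\beta)$.

**Proof of (b).** We construct an admissible pair with $\mathcal E<0$. For $\lambda\in(\frac12,1)$, put
$$Y=\Sigma_\lambda-\Sigma_{1/2}\succ0,\qquad Y''=\mathcal F(\Sigma_\lambda)-\mathcal F(\Sigma_{1/2}).$$
Lemma 2 gives $\mathcal F(\Sigma_{1/2})\prec\mu$ and $\mathcal T(\Sigma_{1/2})\prec\Sigma_{1/2}$. By continuity, we may fix $\lambda$ near 1 such that
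$$Y''\succ0,\qquad \mathcal T(\Sigma_\lambda)-\mathcal T(\Sigma_{1/2})\succ Y .$$

Split $N$ into independent parts $\hat N$ and $N-\hat N$, with $\operatorname{Cov}\hat N=\Sigma_\lambda\prec\tau$. Let $\hat\alpha$ be the Jacobian of $\mathbb E[X\mid W,\hat N]$ in $\hat N$. Define $\hat\beta$ similarly, with $\operatorname{Cov}\hat M=\mathcal F(\Sigma_\lambda)\prec\mu$. These matrices are square integrable and have mean $I$. Let $\hat{\mathcal A},\hat{\mathcal B}$ be the maps of Proposition 1 formed from them.

The Gaussian Poincaré inequality gives
$$\hat{\mathcal A}(Y)\succeq Y'',\qquad \hat{\mathcal B}(Y'')\succeq\mathcal T(\Sigma_\lambda)-\mathcal T(\Sigma_{1/2})\succ Y.$$
For a slightly smaller multiple $Y'$ of $Y''$, we thus have
$$\hat{\mathcal A}(Y)\succ Y',\qquad\hat{\mathcal B}(Y')\succ Y. \tag{14}$$

Since $\hat\alpha-\hat\alpha_{tY}=t\hat\alpha(t\hat\alpha+Y^{-1})^{-1}\hat\alpha$, dominated convergence yields
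$$\mathbb E\hat\alpha_{tY}=I-t\big(Y+\hat{\mathcal A}(Y)\big)+o(t),$$
and similarly for $\hat\beta$. By (14), the pair $(tY,tY')$ is admissible for $(\hat\alpha,\hat\beta)$ when $t$ is small. Integrating $\frac{d}{dt}\log\det(I+t\hat\alpha Y)=\operatorname{tr}Y\hat\alpha_{tY}$, we find that the corresponding exponent is
$$-\frac{t^2}2\Big[\operatorname{tr}Y\big(\hat{\mathcal A}(Y)-Y'\big)+\operatorname{tr}Y'\big(\hat{\mathcal B}(Y')-Y\big)\Big]+o(t^2)<0 .$$

Finally, $\hat\alpha\succeq\mathbb E[\alpha\mid W,\hat N]$, because the singular part of $\mathrm Dg$ is positive semidefinite. The same holds for $\hat\beta$. Both $\alpha_Y$ and $\log\det(I+\alpha Y)$ are increasing and concave in $\alpha$. By Jensen's inequality, $(tY,tY')$ is admissible for $(\alpha,\beta)$, with an exponent that is no larger. Now apply (13).

**Proof of (d).** In the definition of $\mathcal D_\vartheta$, replace the condition on $v'$ by the condition that the second-moment matrix of $q-z_0\pi$ is within $\vartheta$ of $\mu$. For small $\varepsilon$ and $b$, this holds on the ball of Lemma 5, because $q-z_0\pi=U^\top(x-r-x_0\pi)$.

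The slope $\beta(s)$ is bounded and continuous, and $q\mapsto v'$ has Jacobian determinant $\prod_i\det(I+\beta(s_i))$. Comparing with the $\mathcal N(0,\mu)$ density shows that (10) still holds. In Lemma 5, $e_b'=0$ and the blocks of $\mathbf P'$ depend only on $s$. The law of $(z,q)$ was used nowhere else, so (13) follows as before.

**Proof of (a).** Run (2) with all parameters frozen at the fixed point. By Lemma 1, $\operatorname{emp}(w,x_t,r_t)$ and $\operatorname{emp}(s,z_t,q_t)$ converge to the fixed-point laws. Also,
$$U^\top x_t-z_t=U^\top(r_t-r_{t+1}),\qquad \mathbb EN_t\otimes N_{t+1}=\mathcal T^{t-1}(0)\to\tau. \tag{15}$$
So for large $t$, we have $(x_t,r_t)\in\mathcal S_n(\varepsilon)$ w.o.p.

For uniqueness, we use the planted form of Lemma 1 in Appendix A. Take deterministic arrays $A=(x_\star,r_\star)$, and condition on values of $U^\top A$ that make $A$ an $o(1)$-realization. Then $\mathbb EN_\star\otimes N_t=\mathcal T^{t-1}(0)\to\tau$. By continuity of $\mathcal F$, also $\mathbb E\|f_t-f_\star\|^2\to0$. Given $\iota>0$, we can therefore fix $t$ such that $\|(x_t,r_t)-A\|_n\le\iota$ w.o.p. along every such sequence.

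Arguing by contradiction along a subsequence, we obtain $c,\vartheta_0>0$ such that, for large $n$,
$$\mathbb P\big(\|(x_t,r_t)-A\|_n>\iota\ \big|\ U^\top A\big)\le e^{-cn}\quad\text{whenever } A\in\mathcal S_n(\vartheta_0). \tag{16}$$
Note that membership of $A$ in $\mathcal S_n(\vartheta_0)$ depends on $U$ only through $U^\top A$.

Let $\mathcal D'$ be the set of $(v,v')\in\mathcal D_\vartheta$ with $\|(x_t,r_t)-A(v)\|_n>\iota$. Choose $\vartheta$ so that Lemma 4 holds with slack $c/4$. Decrease it so that, on $\mathcal D_\vartheta$, the bound $\|U^\top A-B\|_n\le\vartheta$ implies $A\in\mathcal S_n(\vartheta_0)$. Where this bound fails and $b$ is small,
$$K_b\le4^{nd}e^{-3n\vartheta^2/(8b^2)}K_{2b}\le e^{-cn}K_{2b}.$$
Together with (16), this gives $\mathbb E\,\mathfrak m(\mathcal D')\le2e^{n(\Lambda-3c/4)}$.

By Lemma 3 with $Y=Y'=0$, we may apply Lemma 5 with $\ell=-\Lambda+c/4$. Suppose some $\varepsilon$-realization is farther than $2\iota$ from $(x_t,r_t)$. For small $b,\varepsilon$, its ball lies in $\mathcal D'$, so $\mathfrak m(\mathcal D')\ge e^{n(\Lambda-c/4)}$. By Markov's inequality, this has exponentially small probability. The diameter is thus at most $4\iota$ w.o.p. ∎

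### 6.4 Proof of Theorem 2

**Convergence of the covariances.** We first show that, as $j\to\infty$,
$$\sup_{t>j}\|\mathbb EN_j\otimes N_t-\bar\tau\|\to0,\qquad \sup_{t>j}\|\mathbb EM_j\otimes M_t-\bar\mu\|\to0. \tag{17}$$

Multiply $N_t$ by $\tau_t^{-1/2}\tau^{1/2}$ and $M_t$ by $\mu_t^{-1/2}\mu^{1/2}$, and transform $f_t,k_t$ accordingly. These factors tend to $I$, and all marginal covariances become $\tau$ or $\mu$. By dominated convergence, the maps $f_t,k_t$ converge to $f,k$ in $L^2$. Hence
$$\mathcal F_{jt}(\Gamma)=\mathbb Ef_j(N,W)\otimes f_t(N',W)$$
converges uniformly to $\mathcal F$ as $j,t\to\infty$. Likewise $\mathcal K_{jt}\to\mathcal K$. By (4), the matrices $\Gamma_{jt}=\mathbb EN_j\otimes N_t$ satisfy $\Gamma_{j+1,t+1}=\mathcal K_{jt}(\mathcal F_{jt}(\Gamma_{jt}))$.

For $\Sigma,\Sigma'\preceq\tau$, integrating out independent components of covariances $\tau-\Sigma$ and $\tau-\Sigma'$ gives
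$$\begin{pmatrix}\Sigma&\Gamma\\ \Gamma^\top&\Sigma'\end{pmatrix}\succeq0\ \Longrightarrow\ \begin{pmatrix}\mathcal F_{jj}(\Sigma)&\mathcal F_{jt}(\Gamma)\\ \mathcal F_{jt}(\Gamma)^\top&\mathcal F_{tt}(\Sigma')\end{pmatrix}\succeq0, \tag{18}$$
and likewise for $\mathcal K$. Lemma 2(b) and the first two claims of Lemma 2(c) hold for $\mathcal F_{jj},\mathcal K_{jj}$, with the same proofs.

Consider the unstable case. Start (18) from $\Gamma_{1t}=0$ with $(\Sigma,\Sigma')=(0,\tau)$, and iterate. After $j-1$ steps, the first diagonal block is strictly below $\tau$ and does not depend on $t$. So there is $\lambda_j<1$ with
$$\Gamma_{jt}\in[0,\lambda_j\tau]\subset[0,\Sigma_{\lambda_j}]\quad\text{for all }t>j.$$

By Lemma 2(d), there are $c>0$ and $\Sigma''\prec\mu$ such that, for all large $j$,
$$\mathcal F_{jj}(\Sigma_{1/2})\preceq\Sigma'',\qquad \mathcal K_{jj}(\Sigma'')\preceq\Sigma_{1/2-c}.$$
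Combine this with Lemma 2(b) and (18). For $\lambda\ge\frac12$ and large $j$, we find that $\Gamma_{jt}\in[0,\Sigma_\lambda]$ implies $\Gamma_{j+1,t+1}\in[0,\Sigma_{\lambda'}]$, where $1-\lambda'=(1+2c)(1-\lambda)$. Hence $\Gamma_{jt}\in[0,\Sigma_{1/2}]$ for all large $j$ and all $t>j$. In the stable case this inclusion is automatic, since $\Sigma_{1/2}=\tau$.

By Lemma 2, $\mathcal T^m$ maps $[0,\Sigma_{1/2}]$ into $[\mathcal T^m(0),\mathcal T^m(\Sigma_{1/2})]$, and these sets shrink to $\{\bar\tau\}$. For fixed $m$, we have $\Gamma_{j+m,t+m}-\mathcal T^m(\Gamma_{jt})\to0$ as $j\to\infty$, uniformly in $t>j$. This proves the first half of (17). Applying $\mathcal F_{jt}$ gives the second.

**Proof of (a).** By (17), $(N_j,N_t)$ converges in law to $(\bar N+\xi,\bar N+\xi')$, where $\xi'$ is an independent copy of $\xi$. Thus $\mathbb E\|X_j-X_t\|^2\to2D$, and Lemma 1 gives the first limit. The first identity in (15) holds up to an error that vanishes as $\eta_t,\nu_t\to I$, which gives the second. In the unstable case, $\tau-\bar\tau\succ0$ and $g$ is not constant, so $D>0$.

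**Proof of (b).** Let $\bar N_T,\bar R_T,\bar X_T$ be the time averages of the SE variables. By (17), as $j\to\infty$ with $j<t\le T$, the triple $(N_j,N_t,\bar N_T)$ converges in law to $(\bar N+\xi,\bar N+\xi',\bar N)$. Therefore
$$\mathbb E\big\langle X_j-\bar g(\bar R_T),\,X_t-\bar g(\bar R_T)\big\rangle\to\mathbb E\big\langle g(\bar R+\xi)-\bar g(\bar R),\,g(\bar R+\xi')-\bar g(\bar R)\big\rangle=0 .$$
Averaging over $j,t$ gives $\mathbb E\|\bar X_T-\bar g(\bar R_T)\|^2\to0$. So the law of $(W,\bar X_T,\bar R_T)$ tends in $d_2$ to that of $(W,\bar X,\bar R)$. The output side is treated in the same way.

Averaging (2) shows that the arrays
$$U^\top(\bar x_T-\bar r_T)-\bar q_T\qquad\text{and}\qquad U^\top\bar r_T-(\bar z_T-\bar q_T)$$
vanish in $\|\cdot\|_n$ as $n\to\infty$ and then $T\to\infty$. With Lemma 1, this proves the realization claim. The risk identity follows from $\bar X=\mathbb E[X\mid W,\bar N]$.

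**Proof of (c).** The smoothed denoisers have mean Jacobian $I$. Their residuals are $\mathbb E[f\mid W,\bar N]$ and $\mathbb E[k\mid S,\bar M]$. These are orthogonal to the signal and have second moments $\bar\mu$ and $\bar\tau$. So (8) is an SE fixed point.

Its correlation map is the restriction of $\mathcal T$, so it is stable by the definition of $\bar\tau$. Assumption 1 passes to $\bar\varphi,\bar\psi$. Assumption 3 does too, because Gaussian convolution is injective on tempered distributions. Theorem 1(a) now applies to the smoothed problem. ∎

## 7 Conclusion

A non-degenerate SE fixed point describes an approximate stationary point of (1) exactly when $\kappa\le1$, and jumps rule this out. With jumps, averaging the VAMP iterates gives an estimator with precise asymptotics. It is approximately stationary for the smoothed problem (7), its debiased version is asymptotically Gaussian around a linear image of the signal, and its risk is below that of the iterates.

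Several questions remain. We do not show that the average is a minimizer of the smoothed problem. Theorem 2 assumes that the SE converges and takes $n\to\infty$ before $T\to\infty$. Finally, the original problem does have stationary points when $\kappa>1$. Theorem 1 shows that their joint statistics differ from the SE prediction, but it does not compute them.

## Appendix A. Proof of the Joint Law of the Iterates

We prove Lemma 1 together with the following *planted form*. Freeze the parameters at a fixed point. Condition $U$ further on $U^\top(x_\star,r_\star)=(z_\star,z_\star-q_\star)$, for deterministic arrays whose empirical laws, joined with $w$ and $s$, converge to the fixed-point laws. Then the lemma holds with an additional index $\star$, under the convention $\star+1=\star$ in (4).

Let $\mathbf n_t,\mathbf m_t,\mathbf f_t,\mathbf k_t$ be the arrays corresponding to $N_t,M_t,f_t,k_t$. For example, $\mathbf n_t=r_t-x_0\rho_t$. Iteration (2) reads
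$$\mathbf m_t=U^\top\mathbf f_t,\qquad\mathbf n_{t+1}=U\mathbf k_t.$$
We argue by induction on half-steps, as in [1, 2]. The hypothesis includes positive definiteness of the joint covariances of the Gaussian variables generated so far.

Just before $\mathbf m_t$ is computed, $U$ is Haar distributed subject to $U^\top\mathbf A=\mathbf B$, where
$$\mathbf A=\big(x_0,(\mathbf n_{j+1})_j,(\mathbf f_j)_j\big),\qquad \mathbf B=\big(z_0,(\mathbf k_j)_j,(\mathbf m_j)_j\big).$$
Here $j$ ranges over $1,\dots,t-1$, and also over $\star$ in the planted form.

By (3) and Gaussian regression, each $f_j$, and also $f_t$, is orthogonal to $X_0$ and to every $N$ generated so far. So the limiting Gram matrix of $\mathbf A$ is block diagonal and positive definite. It follows that $U^\top$ maps the projection of $\mathbf f_t$ on $\mathbf A$ to a combination of the $\mathbf m_j$, up to a vanishing error. The coefficients are those of the regression of $f_t$ on the $f_j$.

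The remainder of $\mathbf f_t$ is mapped to a uniformly random array that is orthogonal to $\mathbf B$ and has the same Gram matrix. This array is w.o.p. arbitrarily close in $\|\cdot\|_n$ to a fresh Gaussian array. Its joint empirical law with the earlier arrays converges with exponentially small error probability, by Hoeffding's inequality for bounded tests and Bernstein's inequality for second moments. This gives $M_t$ with the covariances (4).

The covariance of the fresh part is positive definite. Indeed, $N_t$ has a positive density given $W$ and the earlier Gaussian variables. By Assumption 3, no nonzero linear functional of $f_t$ is almost surely constant in $N_t$. Applying $h$ preserves convergence in $d_2$, by Assumption 1. The other half-step is symmetric. ∎

## Appendix B. Proofs for the Correlation Maps

*Proof of Lemma 2.* (a) Continuity follows by approximating $f$ in $L^2$ by bounded continuous functions. For $\Gamma\in[\Sigma,\Sigma']$, write
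$$N=N^0+N^1+N^2,\qquad N'=N^0+\tilde N^1+\tilde N^2 .$$
Here $N^0$ has covariance $\Sigma$, the pair $(N^1,\tilde N^1)$ has the block covariance defining $[\Sigma,\Sigma']$, and $N^2,\tilde N^2$ each have covariance $\tau-\Sigma'$. These four components are independent. Put
$$e=\mathbb E[f(N)\mid W,N^0,N^1]-\mathbb E[f(N)\mid W,N^0],$$
and define $\tilde e$ from $N'$ in the same way. The second-moment matrix of $(e,\tilde e)$ has diagonal blocks $\mathcal F(\Sigma')-\mathcal F(\Sigma)$ and off-diagonal block $\mathcal F(\Gamma)-\mathcal F(\Sigma)$. This proves (a).

(b) Take $\Sigma'=\tau$, and expand $f$ in Hermite polynomials of $N^1$ given $(W,N^0)$. This gives
$$\mathcal F\big((1-\lambda)\Sigma+\lambda\tau\big)=\mathcal F(\Sigma)+\sum_{j\ge1}\lambda^jG_j,\qquad G_j\succeq0,\quad\sum_{j\geq1}G_j=\mu-\mathcal F(\Sigma), \tag{19}$$
which implies (b).

(c) Let $\Sigma\neq\tau$. Suppose $vG_jv^\top=0$ for all $j\ge2$ and some $v\ne0$. Then $\langle f,v\rangle$ is affine in $N^1$. Since $N$ has a positive density, the second differences of $\langle g,v\rangle$ vanish almost everywhere along the range of $\tau-\Sigma$. This contradicts Assumption 3(a). Hence
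$$\sum_{j\ge2}G_j\succ0, \tag{20}$$
and in particular $\mathcal F(\Sigma)\prec\mu$.

If $\Sigma\prec\mu$ and $v(\tau-\mathcal K(\Sigma))v^\top=0$ with $v\neq0$, then $\langle k,v\rangle$ is constant in $M$. This contradicts Assumption 3(b). If $\Sigma\ne\mu$ and $\mathcal K(\Sigma)=\tau$, then $\partial_uk=0$ for some $u\neq0$. Since $\mathrm Dk=\mathrm Dh-I$ is symmetric, $\langle k,u\rangle$ is constant in $M$, which is the same contradiction.

(d) The strict inequalities follow from (c). By (19) and (20) with $\Sigma=\bar\tau$, there is $c\in(0,1]$ such that
$$\mathcal F(\Sigma_\lambda)\preceq\bar\mu+\big(\lambda-c\lambda(1-\lambda)\big)(\mu-\bar\mu).$$
Apply $\mathcal K$ and use (a) and (b). ∎

*Proof of Proposition 1.* Put
$$\mathcal U(Y)=\mu-\mathcal F(\tau-Y),\qquad \mathcal V(Y)=\tau-\mathcal K(\mu-Y),\qquad \mathcal W=\mathcal V\circ\mathcal U.$$
These maps are increasing. If $\mathcal W^m(Y)\succeq Y$ for some $m\geq1$ and some nonzero $Y$ with $0\preceq Y\preceq\tau$, then $\bar\tau\preceq\tau-Y$. The fixed point is then unstable.

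By Lemma 2(b), $\mathcal U(tY)\succeq t\,\mathcal U(Y)$ for $t\le1$, and likewise for $\mathcal V$. Together with Lemma 2(c) and compactness, this gives $c>0$ such that
$$\mathcal U(Y)\succeq c(\operatorname{tr}Y)\mu,\qquad \operatorname{tr}\mathcal V(Y)\ge c\operatorname{tr}Y,\qquad \mathcal W(Y)\succeq c(\operatorname{tr}Y)\tau. \tag{21}$$

Suppose $\kappa=\infty$. Then $f$ or $k$ lies outside the Gaussian Sobolev space $W^{1,2}$. By (19) with $\Sigma=0$,
$$t^{-1}\operatorname{tr}\mathcal U(t\tau)\to\sum_jj\operatorname{tr}G_j\quad\text{as }t\downarrow0.$$
This sum is finite exactly when $f\in W^{1,2}$. The same holds for $\mathcal V$ and $k$. By (21), $t^{-1}\operatorname{tr}\mathcal W(t\tau)\to\infty$. Hence $\mathcal W^2(t\tau)\succeq t\tau$ for small $t$, and the fixed point is unstable.

Suppose $\kappa<\infty$. The Poincaré inequality gives $\mathcal U\preceq\mathcal A$ and $\mathcal V\preceq\mathcal B$. By density of smooth functions in $W^{1,2}$, we have $\mathcal U(tY)/t\to\mathcal A(Y)$ as $t\downarrow0$, and similarly for $\mathcal V$. Hence $\mathcal W(tY)/t\to\mathcal B\mathcal A(Y)$.

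By the Perron–Frobenius theorem for cones, $\mathcal B\mathcal A$ has an eigenvector $Y\succeq0$ with eigenvalue $\kappa$. By (21), $Y\succ0$. If $\kappa>1$, then $\mathcal W(tY)\succeq tY$ for small $t$, so the fixed point is unstable.

Conversely, suppose the fixed point is unstable, and take $Y=\tau-\Sigma_{1/2}$. Lemma 2(d) gives $\mathcal B\mathcal A(Y)\succeq\mathcal W(Y)\succ Y$. Hence $\kappa>1$. ∎

## Appendix C. Proof of the Determinant Inequality

We use two known results.

- *Subordination* [17]. Let $A,B$ be self-adjoint $d\times d$ matrices over $\mathfrak A,\mathfrak B$ respectively, and let $\operatorname{Im}z>0$. The conditional expectation of $(A+B-z)^{-1}$ onto the matrices over $\mathfrak A$ equals $(A+\omega(z))^{-1}$ for a constant matrix $\omega(z)$.
- *Subharmonicity* [20]. If $L(z)$ is a polynomial in $z$, then $\log\operatorname{Det}L(z)$ is subharmonic or identically $-\infty$. Its value at a point therefore equals its upper limit along any segment ending there [21, Theorem 3.8.3].

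**Lemma 6.** *Let $A,B$ be bounded, positive and boundedly invertible matrices over $\mathfrak A,\mathfrak B$. Let $\Omega\succ0$ be a constant matrix with $\mathbb EA^{-1}\prec\Omega^{-1}$ and $\mathbb EB^{-1}\prec\Omega^{-1}$. Then*
$$\log\operatorname{Det}(A+B-\Omega)\le\mathbb E\log\det A+\mathbb E\log\det B-\log\det\Omega .$$

*Proof.* By a congruence, we may take $\Omega=I$. Choose $c>0$ with $\mathbb EA^{-1},\mathbb EB^{-1}\preceq(1+c)^{-1}I$.

**Positivity.** The space $L^2(\mathfrak A*\mathfrak B)\otimes\mathbb C^d$ is spanned by alternating words in centered letters. Let $\Pi$ be the projection onto words that begin with a letter from $\mathfrak B$.

The compression of $A^{-1}$ to the range of $\Pi$ is $\mathbb EA^{-1}$. Hence $\|A^{-1/2}\Pi\|^2\le(1+c)^{-1}$, that is, $A\succeq(1+c)\Pi$. In the same way, $B\succeq(1+c)(I-\Pi)$.

Let $\Pi_0$ be the projection onto $L^2(\mathfrak A)\otimes\mathbb C^d$. It commutes with $A$ and is orthogonal to $\Pi$. Thus $A\succeq A\Pi_0+(1+c)\Pi$. For real $z\le1$, we conclude that
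$$H_z:=A+B-z\succeq A\Pi_0+c. \tag{22}$$

**The determinant.** By (22), subordination extends analytically to real $z\le1$. The conditional expectations of $H_z^{-1}$ onto the two sides are $(A+\omega)^{-1}$ and $(B+\omega')^{-1}$, with $\omega,\omega'$ self-adjoint. Inverting (22) and compressing by $\Pi_0$ gives $\omega\succeq cI$. By symmetry, $\omega'\succeq cI$.

Let $G=\mathbb EH_z^{-1}$. Taking expectations in $H_zH_z^{-1}=I$ gives $(I-\omega G)+(I-\omega'G)-zG=I$. Hence
$$G=\mathbb E(A+\omega)^{-1}=\mathbb E(B+\omega')^{-1}=(\omega+\omega'+z)^{-1}. \tag{23}$$
It follows that
$$\log\operatorname{Det}H_z=\mathbb E\log\det(A+\omega)+\mathbb E\log\det(B+\omega')-\log\det(\omega+\omega'+z). \tag{24}$$
Indeed, by (23), both sides have derivative $-\operatorname{tr}G$ in $z$. Both equal $d\log|z|+o(1)$ as $z\to-\infty$, because $\omega$ and $\omega'$ equal $-zI+O(1)$.

**Concavity.** Set $z=1$, and define $\mathfrak h(t)=[\mathbb E(A+t\omega)^{-1}]^{-1}$ for $t\in[0,1]$. For $v\in E$,
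$$v\,\mathfrak h(t)\,v^\top=\min\big\{\mathbb E\,\xi(A+t\omega)\xi^\top:\ \mathbb E\xi=v\big\},$$
where $\xi$ ranges over square-integrable random vectors. So $\mathfrak h$ is concave in the semidefinite order.

We have $\mathfrak h(0)\succeq I$, and $\mathfrak h(1)=I+\omega+\omega'$ by (23). Therefore $\mathfrak h(t)\succeq I+t(\omega+\omega')$. Since $\omega\succeq0$,
$$\mathbb E\log\det(A+\omega)-\mathbb E\log\det A=\int_0^1\operatorname{tr}\big[\omega\,\mathfrak h(t)^{-1}\big]dt\le\int_0^1\operatorname{tr}\big[\omega\,(I+t(\omega+\omega'))^{-1}\big]dt .$$
Add the corresponding inequality for $B$. The two right-hand sides sum to $\log\det(I+\omega+\omega')$. Substituting in (24) proves the lemma. ∎

*Proof of Lemma 3.* For small $\epsilon>0$, put $P_\epsilon=\epsilon I+(1-2\epsilon)P$ and $\alpha^\epsilon=P_\epsilon(I-P_\epsilon)^{-1}$. Define $P'_\epsilon,\beta^\epsilon$ in the same way. Then
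$$L(\epsilon,z):=P_\epsilon+P'_\epsilon-(2+z)P_\epsilon P'_\epsilon=P_\epsilon\big((\alpha^\epsilon)^{-1}+(\beta^\epsilon)^{-1}-z\big)P'_\epsilon .$$
Fix $z\in(0,1)$, and take
$$A=(\alpha^\epsilon)^{-1}+Y,\qquad B=(\beta^\epsilon)^{-1}+Y',\qquad \Omega=zI+Y+Y'.$$
Since $A^{-1}\preceq\alpha^\epsilon\preceq\alpha+I$, dominated convergence gives $\mathbb EA^{-1}\to\mathbb E\alpha_Y\prec\Omega^{-1}$ as $\epsilon\downarrow0$. The same holds for $B$. So Lemma 6 applies for small $\epsilon$ and yields
$$\log\operatorname{Det}L(\epsilon,z)\le\mathbb E\log\det(I-P_\epsilon+P_\epsilon Y)+\mathbb E\log\det(I-P'_\epsilon+P'_\epsilon Y')-\log\det\Omega .$$

Let $\epsilon\downarrow0$, and then $z\uparrow1$. Use subharmonicity on the left in each step, and the reverse Fatou lemma on the right. Finally, $L(0,1)=P+P'-3PP'$ and $I-P+PY=(I+\alpha)^{-1}(I+\alpha Y)$. The right-hand side therefore becomes $\mathcal E(Y,Y')-\Lambda$. ∎
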